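\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\renewcommand{\thelem}{A.\arabic{lem}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tx}{\tilde x}
\newcommand{\tv}{\tilde v}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\nrm}[1]{\mathopen{|\!|\!|}#1\mathclose{|\!|\!|}}

\begin{document}

\title{A Short Convergence Proof for Distributed Optimization with
Randomly Refreshed Scalar Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that solve an optimization problem in $\mathbb{R}^d$ over a network
can limit each message to one number, the projection of their state on a
shared random direction. Rostami and Kia proved that such a scheme converges
exponentially, in mean square and almost surely, if the direction is redrawn
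with a period below an explicit threshold of order $1/d$. The difficulty is
that the state becomes correlated with the direction while the direction is
held. Their proof handles this through a system of coupled moment bounds for
the projected states. We give a shorter proof that needs none of these
bounds. It measures all signals in one norm, averaged over both the direction
and the holding interval, and compares the state with an Euler predictor that
involves no communication. The correlation is then controlled by the
Cauchy--Schwarz inequality. We recover the theorem with the same hypotheses,
rate and prefactor, under a three-term threshold that is never smaller than
the original one. On the example of Rostami and Kia it is about fifty times
larger.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In distributed optimization, $N$ agents seek the solution of
\begin{equation}\label{eq:problem}
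 \min_{z\in\mathbb{R}^d}\ \sum\nolimits_{i=1}^N f^i(z),
\end{equation}
while agent $i$ knows only $f^i$ and talks only to its neighbors. Standard
algorithms send a vector of length $d$ in every message, which a narrow
channel may be unable to carry.

Rostami and Kia~\cite{RK} modify the continuous-time algorithm of~\cite{KCM}
so that agent $i$ sends just the number $u^\top x^i$, where $x^i$ is its state
and $u$ is a random direction known to all agents. The direction is redrawn
every $\tau$ time units. Their main theorem gives exponential convergence, at
a rate independent of $d$, whenever $\tau$ is at most an explicit
$\bar\tau_d$ of order $1/d$. As they point out, worst-case norm bounds reach
only $\tau=O(1/d^2)$. The purpose of this paper is to prove their theorem,
including its constants, by a simpler argument.

\emph{Related Work:} Scalar messages along a common time-varying direction
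were used for network linear equations in~\cite{WRYS} and for primal--dual
optimization flows in~\cite{Ren}. Theorem~3 of~\cite{Ren} yields exponential
convergence for suitably chosen gains when the direction is persistently
exciting over all windows of a fixed length. For $d>1$, independent draws from
a finite set almost surely lack this property. Randomized primal--dual
iterations are analyzed in~\cite{CR}, in discrete time, where no holding
interval arises. Differential equations with an unbiased random vector field
that is held over short intervals appear in random batch methods~\cite{JLL}
and randomized time splitting~\cite{VZ}. We borrow a standard device from that
literature: subtract a quantity that does not depend on the current draw, and
bound the remainder in $L^2$.

The closest work is~\cite{RK} itself, which contains the only earlier proof of
the theorem that we know. That proof isolates one indefinite term in the
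derivative of a Lyapunov function and differentiates this term again. The
seven resulting terms are estimated with a dimension-free growth lemma and
with coupled bounds on the expected suprema of three projected signals and of
the state increment. The Lyapunov function, the first decomposition, and the
idea of absorbing large terms into the dissipation of the coupling all come
from~\cite{RK}. We keep them and replace the rest.

\emph{Contributions:} We bound the indefinite term directly, by splitting it
into two pieces. The first is absorbed by the dissipation. In the second,
unbiasedness allows us to replace the state by its deviation from an Euler
predictor. One elementary inequality, \eqref{eq:increment} below, bounds both
pieces. The indefinite term is never differentiated, and the drift estimate
uses no projected dynamics, suprema or growth lemma. No result of~\cite{RK} is
assumed. The argument also gives a simpler threshold
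$\tau_d^\star\ge\bar\tau_d$.

\section{Problem Formulation and Baseline Result}
\label{sec:problem}

The $N\ge2$ agents communicate over a connected undirected graph $\mathcal G$
with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues
$0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.

\begin{assump}\label{assump:cost}
Every $f^i:\mathbb{R}^d\to\mathbb{R}$ is differentiable and $m_f$-strongly
convex, and $\nabla f^i$ is $\ell_f$-Lipschitz, where $0<m_f\le\ell_f$.
\end{assump}

Let $t_k=k\tau$. For gains $\alpha,\beta>0$, the algorithm of~\cite{RK} on
$[t_k,t_{k+1})$ is
\begin{subequations}\label{eq:alg}
\begin{align}
 \dot v^i&=\alpha\beta\sum\nolimits_j a_{ij}u_ku_k^\top(x^i-x^j),\\
 \dot x^i&=-\alpha\nabla f^i(x^i)-v^i
   -\beta\sum\nolimits_j a_{ij}u_ku_k^\top(x^i-x^j),
\end{align}
\end{subequations}
from a given initial state with $\sum_iv^i(0)=0$. Write $\E_k$ for expectation
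conditioned on $\mathcal F_k$, the history before $u_k$ is drawn. The
directions satisfy
\begin{equation}\label{eq:isotropy}
 \E_k[u_ku_k^\top]=I_d,\qquad \|u_k\|^2=d .
\end{equation}

Let $z^\star$ solve \eqref{eq:problem}. Stack the errors $x^i-z^\star$ into
$\tx$ and the errors $v^i+\alpha\nabla f^i(z^\star)$ into $\tv$, and put
$\zeta=(\tx,\tv)$. This vector has the same norm as the reduced state called
$\zeta$ in~\cite{RK}. We use the constants of that paper:
\begin{gather*}
 b_-=\min\Big\{1,\frac1{\alpha\beta\lambda_N}\Big\},\qquad
 b_+=\max\Big\{1,\frac1{\alpha\beta\lambda_2}\Big\},\\
 B=\alpha\ell_f+\beta\lambda_N,\qquad C_h=\sqrt{1+\alpha^2\ell_f^2},
\end{gather*}
an arbitrary $\varepsilon$ with
\begin{equation}\label{eq:eps}
 0<\varepsilon\le\min\Big\{\frac{b_-}2,\ \frac{\alpha m_f}{B^2},\
 \frac1{2\alpha}\Big\},
\end{equation}
and $c_\pm=b_\pm\pm\varepsilon$,
$c_0=\frac12\min\{\alpha m_f,\varepsilon\}$. Since $\alpha m_f\le B$,
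$\beta\lambda_N\le B$ and $c_0\le\varepsilon/2$, condition \eqref{eq:eps}
implies
\begin{equation}\label{eq:small}
 \varepsilon\beta\lambda_N\le1,\qquad c_0\le\tfrac14,\qquad
 (1+\alpha)c_0\le\tfrac12 .
\end{equation}
The result to be reproved is the following. The long formula for $\bar\tau_d$
is reproduced as \eqref{eq:old} in the Appendix.

\begin{thm}[Theorem 3.1 of \cite{RK}]\label{thm:RK}
In this setting, if $0<\tau\le\bar\tau_d$, then $\zeta(t)\to0$ exponentially,
both in mean square and almost surely, and
\begin{equation}\label{eq:rate}
 \E\|\zeta(t_k)\|^2\le\frac{c_+}{c_-}\,r^k\,\|\zeta(0)\|^2,\qquad
 r=1-\frac{c_0\tau}{2c_+}.
\end{equation}
\end{thm}

\section{Convergence via a Communication-Free Predictor}
\label{sec:main}

\subsection{Error Dynamics and Dissipation}

\emph{Error coordinates.} Let $h$ stack the vectors
$\nabla f^i(x^i)-\nabla f^i(z^\star)$, and let $\bL=\beta L\otimes I_d$. On
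$[t_k,t_{k+1})$, set
\[
 g=\alpha h+\tv,\qquad M=\beta L\otimes u_ku_k^\top .
\]
Then $\|g\|\le C_h\|\zeta\|$, and \eqref{eq:alg} becomes
\begin{equation}\label{eq:dyn}
 \dot{\tx}=-g-M\tx,\qquad \dot{\tv}=\alpha M\tx .
\end{equation}
The right-hand side is globally Lipschitz, uniformly in $u_k$. Solutions are
therefore unique, global, and bounded on finite intervals by nonrandom
constants, so all expectations below exist. The sum $\sum_i\tv^i$ is
conserved, and it starts at zero because $\sum_i\nabla f^i(z^\star)=0$. Hence
$\tv$ stays in the range of $\bL$.

\emph{Lyapunov function.} With $\bL^\dagger$ the pseudoinverse, the function
of~\cite{RK} is
\[
 V=\tfrac12\|\tx\|^2+\tfrac1{2\alpha}\tv^\top\bL^\dagger\tv
   +\varepsilon\,\tx^\top\tv .
\]
On the range of $\bL$, the eigenvalues of $\bL^\dagger$ lie between
$1/(\beta\lambda_N)$ and $1/(\beta\lambda_2)$. Also
$|\tx^\top\tv|\le\frac12\|\zeta\|^2$, so
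\begin{equation}\label{eq:Vbounds}
 \tfrac{c_-}2\|\zeta\|^2\le V\le\tfrac{c_+}2\|\zeta\|^2 .
\end{equation}
Differentiating $V$ once (Lemma~\ref{lem:Vdot} in the Appendix) gives
\begin{equation}\label{eq:Vdot}
 \dot V\le-c_0\|\zeta\|^2-\tfrac12\tx^\top M\tx+\tv^\top D\tx,
\end{equation}
where $D=(I_N-\varepsilon\beta L)\otimes(u_ku_k^\top-I_d)$. The matrices $M$
and $D$ are symmetric and commute. By \eqref{eq:isotropy}, \eqref{eq:small}
and $\E_k[(u_ku_k^\top-I_d)^2]=(d-1)I_d$,
\begin{equation}\label{eq:facts}
\begin{gathered}
 0\preceq M\preceq d\beta\lambda_NI,\qquad \|D\|\le d,\\
 \E_k[D]=0,\qquad \E_k[D^2]\preceq dI .
\end{gathered}
\end{equation}

\subsection{Convergence under a Three-Term Refresh Condition}

Define
\begin{equation}\label{eq:new}
 \tau_d^\star=\min\Big\{\frac1{4\alpha d},\
 \frac1{8d}\sqrt{\frac{c_0}{\beta\lambda_N}},\
 \frac{\sqrt{c_0}}{8C_h\,d^{1/4}}\Big\}.
\end{equation}
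A comparison of the two formulas (Lemma~\ref{lem:compare}) shows that
$\bar\tau_d\le\tau_d^\star$. The next theorem therefore contains
Theorem~\ref{thm:RK}.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{assump:cost}, \eqref{eq:isotropy} and
\eqref{eq:eps} hold, that $\mathcal G$ is connected and undirected, and that
$\sum_iv^i(0)=0$. If $0<\tau\le\tau_d^\star$, then \eqref{eq:rate} holds, and
$\zeta(t)\to0$ exponentially, both in mean square and almost surely.
\end{thm}

\begin{proof}
Fix $k$. For processes on $[t_k,t_{k+1}]$, write $y_k=y(t_k)$ and
\[
 \langle y,y'\rangle=\frac1\tau\,\E_k\!\int_{t_k}^{t_{k+1}}\!y^\top y'\,dt,
 \qquad \nrm{y}^2=\langle y,y\rangle .
\]
For continuously differentiable $y$, the Cauchy--Schwarz inequality gives
$\|y(t)-y_k\|^2\le\tau\int_{t_k}^{t_{k+1}}\|\dot y\|^2ds$, and so
\begin{equation}\label{eq:increment}
 \nrm{y-y_k}\le\tau\nrm{\dot y}.
\end{equation}
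Define $Y,R\ge0$ by
\[
 Y=\nrm{M^{1/2}\tx},\qquad c_0R^2=c_0\nrm{\zeta}^2+\tfrac14Y^2 .
\]
Then $\nrm{\zeta}\le R$ and $Y\le2\sqrt{c_0}\,R$. By \eqref{eq:facts} and
\eqref{eq:new},
\begin{equation}\label{eq:Mx}
 \sqrt d\,\tau\nrm{M\tx}\le d\tau\sqrt{\beta\lambda_N}\,Y\le\tfrac14c_0R,
\end{equation}
and by \eqref{eq:dyn},
\begin{equation}\label{eq:speed}
 \nrm{\dot{\tx}}\le C_hR+\nrm{M\tx},\qquad
 \nrm{\dot{\tv}}=\alpha\nrm{M\tx}.
\end{equation}
Also $\alpha\tau\le\frac14$ and $C_h\tau\le\frac1{16}$, by \eqref{eq:new} and
\eqref{eq:small}. We estimate the last term of \eqref{eq:Vdot} by writing
$\tv=(\tv-\tv_k)+\tv_k$.

\emph{Step 1: the increment $\tv-\tv_k$.} Let
$p(t)=\int_{t_k}^tM^{1/2}\tx\,ds$. Then $\tv-\tv_k=\alpha M^{1/2}p$, and
$\nrm{p}\le\tau Y$ by \eqref{eq:increment}. Since $D$ commutes with $M^{1/2}$
and $\|D\|\le d$,
\begin{equation}\label{eq:step1}
 \langle\tv-\tv_k,D\tx\rangle=\alpha\langle p,DM^{1/2}\tx\rangle
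 \le\alpha d\tau Y^2\le\tfrac14Y^2 .
\end{equation}

\emph{Step 2: the initial value $\tv_k$.} Consider the Euler predictor
$\tx_k-(t-t_k)g_k$, which omits the communication term, and let $\delta$ be
$\tx$ minus this predictor. The predictor and $\tv_k$ are
$\mathcal F_k$-measurable. The second line of \eqref{eq:facts} thus gives
\[
 \langle\tv_k,D\tx\rangle=\langle D\tv_k,\delta\rangle
 \le\sqrt d\,\|\zeta_k\|\,\nrm{\delta}.
\]
We have $\delta_k=0$ and $\dot\delta=-(g-g_k)-M\tx$.
Assumption~\ref{assump:cost} gives
$\|g-g_k\|\le C_h\|\tx-\tx_k\|+\|\tv-\tv_k\|$, so by \eqref{eq:increment} and
\eqref{eq:speed},
\begin{align*}
 \nrm{\dot\delta}
 &\le\tau C_h^2R+(1+C_h\tau+\alpha\tau)\nrm{M\tx}\\
 &\le\tau C_h^2R+\tfrac32\nrm{M\tx}.
\end{align*}
Now apply \eqref{eq:increment} to $\delta$, and use \eqref{eq:Mx} together
with $\sqrt d\,\tau^2C_h^2\le c_0/64$ from \eqref{eq:new}. This yields
$\sqrt d\,\nrm{\delta}\le(\frac1{64}+\frac38)c_0R\le\frac25c_0R$, and hence
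\begin{equation}\label{eq:step2}
 \langle\tv_k,D\tx\rangle\le\tfrac25c_0R\,\|\zeta_k\| .
\end{equation}

\emph{Step 3: the drift.} By \eqref{eq:increment}--\eqref{eq:speed} and
\eqref{eq:small},
\begin{align*}
 \|\zeta_k\|&\le\nrm{\zeta}+\tau\nrm{\dot\zeta}\\
 &\le(1+C_h\tau)R+(1+\alpha)\tau\nrm{M\tx}\\
 &\le\big(1+\tfrac1{16}+\tfrac18\big)R\le\tfrac54R .
\end{align*}
Average \eqref{eq:Vdot} over the interval and over $u_k$, and insert
\eqref{eq:step1} and \eqref{eq:step2}:
\begin{align*}
 \frac{\E_k[V_{k+1}]-V_k}\tau
 &\le-c_0R^2+\tfrac25c_0R\,\|\zeta_k\|\\
 &\le-\tfrac12c_0R^2\le-\tfrac14c_0\|\zeta_k\|^2 .
\end{align*}
By \eqref{eq:Vbounds}, $\E_k[V_{k+1}]\le rV_k$. Here $0<r<1$, since
$c_0\tau<1\le c_+$. Thus $\E V_k\le r^kV_0$, and \eqref{eq:Vbounds} gives
\eqref{eq:rate}.

For any $\bar r\in(r,1)$, the series $\sum_k\bar r^{-k}\|\zeta_k\|^2$ now has
finite mean, so $\|\zeta_k\|^2=o(\bar r^k)$ almost surely. Finally,
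$\|\dot\zeta\|\le(C_h+(1+\alpha)d\beta\lambda_N)\|\zeta\|$ by \eqref{eq:dyn},
and $d\beta\lambda_N\tau\le\frac18\sqrt{c_0\beta\lambda_N}\le\frac18$.
Gr\"onwall's inequality gives
$\|\zeta(t)\|\le\mathrm e^{1+\alpha}\|\zeta_k\|$ on $[t_k,t_{k+1}]$, which
extends both forms of exponential decay to all $t\ge0$.
\end{proof}

\begin{rem}[Role of the predictor]
Subtracting only $\tx_k$ in Step~2 would produce $\sqrt d\,\tau C_h$ in place
of $\sqrt d\,\tau^2C_h^2$, and the argument would need
$\sqrt d\,\tau C_h=O(c_0)$. This does not follow from $\tau\le\bar\tau_d$: if
$\varepsilon\to0$ with $d$ of order $c_0^{-1/2}$, then $\bar\tau_d$ is of
order $c_0$. The linear term of the predictor is what lets the proof cover
the whole range of Theorem~\ref{thm:RK}.
\end{rem}

\begin{rem}[Other encoders]
Replace $u_ku_k^\top$ by any symmetric random matrix $P_k$ with
$\E_k[P_k]=I_d$ and $0\preceq P_k\preceq\nu I_d$, for a constant $\nu\ge1$.
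Then \eqref{eq:Vdot} is unchanged and $M$ still commutes with $D$. Since
$P_k^2\preceq\nu P_k$, \eqref{eq:facts} holds with $\nu$ in place of $d$. The
proof uses nothing else about the encoder, so Theorem~\ref{thm:main} holds for
$\tau\le\tau_\nu^\star$. For instance, sending a uniformly chosen set of $q$
coordinates, scaled by $d/q$, gives $\nu=d/q$.
\end{rem}

\section{Numerical Example}
\label{sec:numerical}

We evaluate both thresholds for the logistic regression problem
of~\cite[Sec.~IV]{RK}, where $N=20$, $d=64$, $\alpha=\beta=1$, $m_f=0.3$, and
one may take $\ell_f=1.3$. The graph is bipartite and regular with weighted
degree $1/2$, so $\lambda_N=1$. The largest value allowed by \eqref{eq:eps} is
$\varepsilon=0.3/2.3^2$, which gives $c_0\approx0.0284$.

In \eqref{eq:old} the active constraint is $c_0/(16K_0)$, with
$K_0\approx268$. In \eqref{eq:new} it is the second term. The values are
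\[
 \bar\tau_d\approx6.6\times10^{-6},\qquad
 \tau_d^\star\approx3.3\times10^{-4}.
\]
The same decay rate is thus guaranteed with about fifty times fewer refreshes.
The simulations in~\cite{RK} converge at $\tau=2/64$, so $\tau_d^\star$ is
probably still conservative.

\section{Conclusions}
\label{sec:conclusion}

We reproved the convergence theorem of~\cite{RK}, with its rate and prefactor,
on a range of holding intervals that contains the original one. A single
averaged norm and a predictor that ignores communication replace the analysis
of the projected states. The new threshold is still of order $1/d$, and we do
not claim that it is sharp. Unbounded directions, such as unnormalized
Gaussian vectors, remain outside the argument because \eqref{eq:facts} bounds
$M$ and $D$ pathwise.

\appendix[Auxiliary Results]
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

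The first lemma is the decomposition of~\cite[Lemma~A.2]{RK} in our
coordinates. We include its proof.

\begin{lem}[Derivative of $V$]\label{lem:Vdot}
Inequality \eqref{eq:Vdot} holds along \eqref{eq:dyn}.
\end{lem}

\begin{proof}
Let $P=I_N\otimes u_ku_k^\top$, so that $M=\bL P$ and
$D=P-I-\varepsilon M+\varepsilon\bL$. As $\tv$ lies in the range of $\bL$, we
have $\tv^\top\bL^\dagger M=\tv^\top P$. Therefore
\begin{align*}
 \dot V={}&-(\tx+\varepsilon\tv)^\top(\alpha h+\tv+M\tx)\\
 &+\tv^\top P\tx+\varepsilon\alpha\,\tx^\top M\tx\\
 ={}&-\alpha\tx^\top h-\varepsilon\|\tv\|^2
   -\varepsilon\tv^\top(\alpha h+\bL\tx)\\
 &-(1-\varepsilon\alpha)\tx^\top M\tx+\tv^\top D\tx .
\end{align*}
Strong convexity gives $\tx^\top h\ge m_f\|\tx\|^2$. By \eqref{eq:eps}, the
third term in the last expression is at most
\[
 \varepsilon B\|\tv\|\|\tx\|
 \le\tfrac\varepsilon2\|\tv\|^2+\tfrac{\alpha m_f}2\|\tx\|^2 .
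\]
The first three terms thus sum to at most $-c_0\|\zeta\|^2$. Since
$1-\varepsilon\alpha\ge\frac12$, \eqref{eq:Vdot} follows.
\end{proof}

The threshold of~\cite[Theorem~3.1]{RK}, which plays no part in the proof of
Theorem~\ref{thm:main}, is
\begin{equation}\label{eq:old}
 \bar\tau_d=\min\big\{\tau_0,\ \rho_0/d,\ \sqrt{\sigma_0/d}\big\},
\end{equation}
where
\begin{align*}
 \tau_0&=\min\Big\{1,\ \frac1{\bar C},\ \frac1{\sqrt{\bar\theta}},\
   \frac{c_0}{16K_0}\Big\},\\
 \rho_0&=\min\Big\{\frac1{4\alpha},\ \frac1{4\sqrt2\,\alpha\beta\lambda_N},\
   \frac1\kappa\sqrt{\frac{c_0}{128\beta\lambda_N}},\\
 &\hspace{4.5em}\frac1{32\beta\lambda_N\sqrt{2+\alpha^2}}\Big\},\\
 \sigma_0&=\min\Big\{1,\ \frac1{\alpha\beta\lambda_N(1+\ell_f)},\
   \frac1{64C_h^2\bar\gamma^2}\Big\},\\
 K_0&=2\sqrt3\,\alpha\kappa\ell_f+8\sqrt2\,\beta\kappa\lambda_N
   +4\varepsilon\beta\lambda_N\\
 &\quad+32\varepsilon\alpha\beta^2\lambda_N^2
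   +(1+\alpha\kappa\ell_f/2)\bar\gamma^2,\\
 \kappa&=1+\varepsilon\beta\lambda_N,\qquad
 \bar\gamma=\mathrm e\,(1+\alpha)\sqrt{1+(1+\alpha)^2},\\
 \bar C&=\max\{1+\alpha,\ \alpha+\alpha^2(1+\ell_f)\},\\
 \bar\theta&=1+\alpha^2\ell_f^2(1+C_h^2\bar\gamma^2/4).
\end{align*}

\begin{lem}[Comparison of thresholds]\label{lem:compare}
For all admissible parameters, $\bar\tau_d\le\tau_d^\star$.
\end{lem}

\begin{proof}
Since $\kappa\ge1$, the first and third entries of $\rho_0$ show that
$\rho_0/d$ is at most each of the first two entries of \eqref{eq:new}. For the
last entry, note that $\bar\gamma\ge1$ and $K_0\ge\alpha\ell_f+1\ge C_h$.
Hence
\[
 \bar\tau_d^{\,2}\le\tau_0\sqrt{\frac{\sigma_0}d}
 \le\frac{c_0}{16C_h}\cdot\frac1{8C_h\sqrt d}
 \le\frac{c_0}{64C_h^2\sqrt d}.\qedhere
\]
\end{proof}

\end{document}
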